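\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\weakto}{\stackrel{w}{\to}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\Gamma_0(\HH)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Topological Type of the Space of Convex Functions on a Hadamard Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Ba\v{c}\'ak, Montag and Steidl, the Mosco convergence of proper convex lower semicontinuous functions on a separable Hadamard space $\HH$ comes from a complete metric. We ask which topological space is obtained in this way. We show that it is always an absolute retract. If $\HH$ is locally compact and not a point, it is homeomorphic to $\HH\times\mR\times Q$, where $Q$ is the Hilbert cube. Two such function spaces are homeomorphic if and only if the suspensions of the boundaries at infinity have the same shape.

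Without local compactness, the function space is homeomorphic to $\ell_2$ for nontrivial products and for infinite-dimensional Hadamard manifolds, but never for $\mR$-trees. For finite-dimensional geodesically complete spaces with a cobounded isometry group, we determine exactly when it is homeomorphic to $\ell_2$.
\end{abstract}

\maketitle

\section{Introduction}

The Mosco convergence is the convergence of convex functions under which proximal mappings and gradient flows are stable, both in Hilbert spaces \cite{Attouch} and in Hadamard spaces \cite{Bac15,KS}. This paper studies the topological space that it defines.

We begin with the definitions. Let $(\HH,d)$ be a Hadamard space, that is, a complete CAT(0) space, and let $\GG$ be the set of proper convex lower semicontinuous (lsc) functions $f\colon\HH\to(-\infty,+\infty]$. For $\lambda>0$, the \emph{Moreau envelope} of $f$ is
\[
f_\lambda(x):=\min_{y\in\HH}\bigl\{f(y)+\tfrac1{2\lambda}d(x,y)^2\bigr\},
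\]
and the \emph{proximal mapping} $J^f_\lambda$ sends $x$ to the unique minimizer. A bounded sequence $\{z_n\}_n$ \emph{converges weakly} to $z$, written $z_n\weakto z$, if $z$ minimizes $\limsup_k d(\cdot,z_{n_k})$ for every subsequence. Functions $f_n$ converge to $f$ \emph{in the sense of Mosco} if
\begin{enumerate}
\item[i)] $f(z)\le\liminf_n f_n(z_n)$ whenever $z_n\weakto z$, and
\item[ii)] every $y\in\HH$ has a \emph{recovery sequence} $y_n\to y$ with $f_n(y_n)\to f(y)$.
\end{enumerate}
If i) is required only for $z_n\to z$, one speaks of $\Gamma$-convergence. The following theorem extends results of H.~Attouch \cite{Attouch}. It combines \cite[Theorem 4.1]{Bac15} with \cite[Theorems 3.2 and 4.4]{BMS}.

\begin{theorem}\label{thm:BMS}
A sequence $\{f_n\}_n\subset\GG$ converges to $f\in\GG$ in the sense of Mosco if and only if $f_{n,\lambda}\to f_\lambda$ pointwise for all $\lambda>0$. In this case $J_\lambda^{f_n}\to J_\lambda^f$ pointwise. If $\HH$ is separable, this convergence is induced by a complete metric on $\GG$.
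\end{theorem}

Our aim is to identify this metric space up to homeomorphism, and to find out how much it remembers about $\HH$.

For locally compact $\HH$ with more than one point we give a complete answer. We prove that $\GG\cong\HH\times\mR\times Q$, where $Q=[0,1]^{\mathbb N}$ and $\cong$ means homeomorphic (Theorem~\ref{thm:lc}). As a consequence, $\GG$ remembers precisely the shape, in the sense of Borsuk, of the suspension of the boundary at infinity $\partial\HH$ (Corollary~\ref{cor:shape}). For instance, it remembers the dimension of a Hadamard manifold and the number of ends of a tree, if finite.

One might expect $\GG\cong\ell_2$ in all remaining cases. This is true for products and for Hadamard manifolds (Corollary~\ref{cor:examples}), but it fails for every $\mR$-tree. The obstruction is that in a tree the distance from a point to a weakly convergent sequence splits additively at the weak limit. For finite-dimensional geodesically complete spaces with a cobounded isometry group, there is no other obstruction (Theorem~\ref{thm:iff}). We do not classify $\GG$ for arbitrary spaces which are not locally compact.

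The closest earlier results concern convex sets in linear spaces, starting with S.~Nadler, J.~Quinn and N.~Stavrakas \cite{NQS}. K.~Sakai and Z.~Yang \cite{SYang} proved that the nonempty closed convex subsets of $\mR^n$, $n\ge2$, with the Fell topology form a copy of $\mR^n\times Q$. Our map $\pi$ in Section~\ref{sec:lc} is an analogue of their nearest point map. For normed spaces, K.~Sakai and M.~Yaguchi \cite{SYag} obtained the absolute retract property for the Attouch--Wets topology and, in the separable case, local path-connectedness for the Wijsman topology; see also \cite{BHS,EJ}. K.~Sakai and S.~Uehara \cite{SU} treated \emph{all} proper lsc functions on an infinite, locally compact, second countable Hausdorff space $X$. They obtained $Q\times\mR$ if $X$ is compact and $\ell_2$ otherwise. Thus the dependence on $\partial\HH$ is an effect of convexity.

In a Hilbert space the envelopes $f_1$ form a convex set, a fact which underlies the proximal average \cite{BGLW}. The linear case of our question can therefore be treated by the classical topology of convex sets. This approach already fails on a tripod with unit legs. If $a,b$ are two of its endpoints, the average $g$ of the envelopes $\frac12d(a,\cdot)^2$ and $\frac12d(b,\cdot)^2$ is minimal at the center $c$. If $g$ were of the form $f_1$, it would satisfy $g\le g(c)+\frac12d(c,\cdot)^2$, which is false on the third leg. In Section~\ref{sec:AR} we instead average envelopes whose parameter depends on the spread of the functions being averaged. This shows that $\GG$ is always an absolute retract, and it makes H.~Toru\'nczyk's characterization theorems applicable.

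\section{Preliminaries on Hadamard spaces and infinite-dimensional manifolds}

From now on $\HH$ is a separable Hadamard space with more than one point, and $\GG$ carries the Mosco topology. We write $[x,y]$ for geodesic segments, $B_R(x)$ for closed balls and $\iota_C$ for indicator functions. We fix a point $o$ and a dense sequence $\{x_l\}_{l\ge1}$ with $x_1=o$.

The following facts can be found in \cite{Bac14}. Bounded sequences have weakly convergent subsequences. If $\HH$ is locally compact, closed balls are compact and weak and strong convergence agree. For $f\in\GG$, the envelope $f_\lambda$ is finite and convex, $(f_\lambda)_\mu=f_{\lambda+\mu}$, and $f_\lambda\uparrow f=:f_0$ as $\lambda\downarrow0$. The mapping $J^f_\lambda$ is nonexpansive, $d(x,J^f_\lambda x)$ is nondecreasing in $\lambda$, and $J^f_\lambda x\to x$ as $\lambda\downarrow0$ if $x\in\dom f$. Moreover,
\begin{equation}\label{eq:strong}
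f_\lambda(x)+\tfrac1{2\lambda}d(J^f_\lambda x,z)^2\le f(z)+\tfrac1{2\lambda}d(x,z)^2,\qquad x,z\in\HH.
\end{equation}
In particular, $J^f_\lambda x=x$ if and only if $x$ minimizes $f$. Since $\HH$ is separable, every sequence in $\GG$ has a $\Gamma$-convergent subsequence \cite[Theorem 8.5]{DM}. Its limit is convex and lsc, but possibly not proper.

By \cite[Lemma 4.3 and Theorem 4.4]{BMS}, both
\begin{align*}
\rho_e(f,g)&:=\sum_{k,l\ge1}2^{-k-l}\min\bigl\{1,|f_{1/k}(x_l)-g_{1/k}(x_l)|\bigr\},\\
\rho(f,g)&:=\rho_e(f,g)+\sum_{k,l\ge1}2^{-k-l}\min\bigl\{1,d(J^f_{1/k}x_l,J^g_{1/k}x_l)\bigr\}
\end{align*}
induce the Mosco topology, and $\rho$ is complete. (We use $\min\{1,t\}$ where \cite{BMS} uses $t/(1+t)$.) The first formula shows that $\GG$ is separable.

We identify the family $\Conv(\HH)$ of nonempty closed convex sets with the subset $\{\iota_C\}$ of $\GG$, which is closed by ii). Thus $C_n\to C$ means that $d(y,C_n)\to0$ for all $y\in C$, and that $z\in C$ whenever $z_k\in C_{n_k}$ and $z_k\weakto z$ along some subsequence. This is the Frol\'ik--Wijsman convergence \cite[Corollary 3.4]{BMS}. The map $x\mapsto\iota_{\{x\}}$ embeds $\HH$ into $\GG$ as a retract, with left inverse $f\mapsto J^f_1o$.

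We need three auxiliary lemmas.

\begin{lemma}\label{lem:est}
Let $f\in\GG$, $x,x'\in\HH$, $0<\mu\le\nu$, $\lambda>0$, and put $a:=d(x,J^f_\mu x)$. Then
\begin{gather}
a\le 2d(o,x)+d(o,J^f_\nu o),\label{eq:a}\\
f_\mu(x')\le f_\mu(x)+\tfrac1{2\mu}d(x,x')\bigl(2a+d(x,x')\bigr),\label{eq:lipx}\\
f_\mu(x)-\tfrac{\lambda a^2}{2\mu^2}\le f_{\mu+\lambda}(x)\le f_\mu(x).\label{eq:lipl}
\end{gather}
\end{lemma}
\begin{proof}
We have $a\le d(x,J^f_\nu x)$, and $J^f_\nu$ is nonexpansive. This gives \eqref{eq:a}. Testing $f_\mu(x')$ with $y:=J^f_\mu x$ gives \eqref{eq:lipx}, as in \cite[Lemma 2.1]{BMS}. For \eqref{eq:lipl}, put $\theta:=\lambda/(\mu+\lambda)$. By \eqref{eq:strong},
\[
f(z)+\tfrac1{2(\mu+\lambda)}d(x,z)^2\ge f_\mu(x)+\tfrac1{2\mu}\bigl(d(y,z)^2-\theta d(x,z)^2\bigr).
\]
It remains to note that $\theta d(x,z)^2\le\theta(a+d(y,z))^2\le d(y,z)^2+\frac\lambda\mu a^2$.
\end{proof}

\begin{lemma}\label{lem:cont}
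\begin{enumerate}
\item[i)] The value $f_\lambda(x)$ is continuous in $(f,\lambda,x)\in\GG\times(0,\infty)\times\HH$.
\item[ii)] If $f_n\to f$ in $\GG$ and $0<\lambda_n\to\lambda\in[0,\infty)$, then $f_{n,\lambda_n}\to f_\lambda$ in $\GG$.
\item[iii)] The function $g+sf_\lambda\in\GG$ depends continuously on $f,g\in\GG$, $s\in[0,\infty)$ and $\lambda\in(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f_n\to f$, then $\{J^{f_n}_\nu o\}_n$ is bounded for each $\nu$. By Lemma~\ref{lem:est}, the functions $(\lambda,x)\mapsto f_{n,\lambda}(x)$ are then locally equi-Lipschitz. They converge pointwise, and i) follows.

For ii), let $z_n\weakto z$ and $\mu>\lambda$. The semigroup property and Theorem~\ref{thm:BMS} give $f_{n,\mu}\to f_\mu$ in $\GG$. Hence $\liminf_n f_{n,\lambda_n}(z_n)\ge\liminf_n f_{n,\mu}(z_n)\ge f_\mu(z)$, and we let $\mu\downarrow\lambda$. Recovery sequences are provided by i) if $\lambda>0$, and by $f_{n,\lambda_n}\le f_n$ if $\lambda=0$.

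For iii), add the two liminf inequalities. By i), a recovery sequence for the first summand also serves for the second.
\end{proof}

Put $R_\infty:=\sup_{x}d(o,x)\in(0,\infty]$. The balls $B_R(o)$ with $0<R<R_\infty$ are pairwise distinct.

\begin{lemma}\label{lem:dom}
For every compact $\mathcal K\subset\GG$ and $\delta>0$ there are $\lambda>0$ and $r\in(0,R_\infty)$ with the following property. For each $R\in(r,R_\infty)$, the continuous map $f\mapsto f_\lambda+\iota_{B_R(o)}$ moves the points of $\mathcal K$ by less than $\delta$ in the metric $\rho$. All functions in its image have domain $B_R(o)$.
\end{lemma}
\begin{proof}
Choose $\lambda$ by Lemma~\ref{lem:cont}\,ii) and compactness. Since $\iota_{B_R(o)}\to0$ in $\GG$ as $R\uparrow R_\infty$, we can then choose $r$ by Lemma~\ref{lem:cont}\,iii) and compactness.
\end{proof}

A metrizable space $X$ is an \emph{absolute retract} (AR) if every continuous map into $X$ from a closed subset of a metric space extends continuously to the whole space. Retracts of ARs are ARs. A closed set $Z\subset X$ is a \emph{Z-set} if every continuous map $Q\to X$ can be uniformly approximated by continuous maps which miss $Z$. We use the following classical results, in which all spaces are separable and metrizable and $I=[0,1]$.
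\begin{enumerate}
\item[(T1)] A locally compact AR is a $Q$-manifold if, for each $n$, any two continuous maps from $I^n$ into it can be uniformly approximated by continuous maps with disjoint images \cite{Tor80}.
\item[(T2)] If $X$ is a locally compact AR, then $X\times Q$ is a $Q$-manifold, homeomorphic to $Q$ if $X$ is compact. Every $Q$-manifold $M$ satisfies $M\times Q\cong M$. Two $Q$-manifolds are homeomorphic if there is a proper continuous surjection with contractible fibers from one onto the other. See \cite{Chap} for all three statements.
\item[(T3)] Two Z-sets in $Q$ have the same shape if and only if their complements are homeomorphic \cite{Chap}.
\item[(T4)] A completely metrizable AR $X$ is homeomorphic to $\ell_2$ if, for every open cover $\mathcal U$ and all continuous $\alpha_n\colon I^n\to X$, $n\ge1$, there are continuous $\beta_n\colon I^n\to X$, $\mathcal U$-close to $\alpha_n$, whose images form a discrete family \cite{Tor81}.
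\item[(T5)] The complement of a $\sigma$-compact subset of $\ell_2$ is homeomorphic to $\ell_2$ \cite{And}.
\end{enumerate}

\section{Extension of Mosco Continuous Maps}\label{sec:AR}

The proof of the next theorem follows the scheme of J.~Dugundji \cite{Dug}. The difficulty is that nearby functions may have disjoint domains, so that their average is identically $+\infty$. Averages of envelopes are finite, but they can still blow up if the parameter tends to zero too quickly.

\begin{theorem}\label{thm:AR}
The space $\GG$ is an absolute retract.
\end{theorem}
\begin{proof}
Let $A\neq\emptyset$ be a closed subset of a metric space $Z$ and let $\varphi\colon A\to\GG$ be continuous. There are a locally finite partition of unity $\{\psi_i\}_i$ on $Z\setminus A$ and points $a_i\in A$ such that $\dist(\zeta,a_i)\le2\dist(\zeta,A)$ whenever $\psi_i(\zeta)>0$; see \cite[Section II.3]{BP}. Put $f^i:=\varphi(a_i)$. For $\zeta\in Z\setminus A$ define
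\[
\lambda(\zeta):=\dist(\zeta,A)+\sum_{i,j}\psi_i(\zeta)\psi_j(\zeta)\rho(f^i,f^j),
\qquad
\varphi(\zeta):=\sum_i\psi_i(\zeta)f^i_{\lambda(\zeta)}.
\]
By Lemma~\ref{lem:cont}\,iii), this extension is continuous on $Z\setminus A$. Let $\zeta_n\in Z\setminus A$ converge to $a\in A$. We have to show that $F_n:=\varphi(\zeta_n)$ converges to $f:=\varphi(a)$. Let $I_n$ be the finite set of indices with $\psi_i(\zeta_n)>0$. Then $\delta_n:=\max_{i\in I_n}\rho(f^i,f)\to0$, and hence $\lambda_n:=\lambda(\zeta_n)\to0$.

\textit{Step 1 (Liminf inequality).} Let $z_n\weakto z$. There is $i_n\in I_n$ with $F_n(z_n)\ge f^{i_n}_{\lambda_n}(z_n)$. Since $f^{i_n}\to f$, Lemma~\ref{lem:cont}\,ii) gives $\liminf_nF_n(z_n)\ge f(z)$.

\textit{Step 2 (Recovery at proximal points).} Fix $k,l$ and put $y:=J^f_{1/k}x_l$ and $y^i:=J^{f^i}_{1/k}x_l$. By Theorem~\ref{thm:BMS} and the identity
\begin{equation}\label{eq:value}
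g(J^g_{1/k}x)=g_{1/k}(x)-\tfrac k2d(x,J^g_{1/k}x)^2,\qquad g\in\GG,\ x\in\HH,
\end{equation}
we have $y^i\to y$ and $f^i(y^i)\to f(y)$ as $n\to\infty$, uniformly in $i\in I_n$. By the definition of $\lambda_n$, there is $j=j_n\in I_n$ with $\sum_i\psi_i(\zeta_n)\rho(f^i,f^j)\le\lambda_n$. For large $n$ and all $i\in I_n$ we have $d(y^i,y^j)\le1$, and therefore
\[
d(y^i,y^j)^2\le4^{k+l}\rho(f^i,f^j)^2\le2\cdot4^{k+l}\delta_n\,\rho(f^i,f^j).
\]
It follows that
\[
F_n(y^j)\le\sum_{i\in I_n}\psi_i(\zeta_n)\Bigl(f^i(y^i)+\tfrac1{2\lambda_n}d(y^i,y^j)^2\Bigr)\le\max_{i\in I_n}f^i(y^i)+4^{k+l}\delta_n\to f(y).
\]

\textit{Step 3 (Recovery at all points).} Let $F(x)$ be the infimum of $\limsup_nF_n(y_n)$ over all sequences $y_n\to x$. This infimum is attained, and $F$ is lsc \cite[Chapters 6 and 8]{DM}. By Step~2, $F\le f$ at all points $J^f_{1/k}x_l$. The right-hand side of \eqref{eq:value} is continuous in $x$, so $F(J^f_{1/k}x)\le f(J^f_{1/k}x)\le f(x)$ for every $x$. For $x\in\dom f$ we let $k\to\infty$ and obtain $F(x)\le f(x)$. Together with Step~1, this proves $F_n\to f$.
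\end{proof}

The same conclusion holds for convex sets.

\begin{corollary}[Frol\'ik--Wijsman topology]
The space $\Conv(\HH)$ is a retract of $\GG$, and hence an absolute retract.
\end{corollary}
\begin{proof}
Let $\eta(f)$ be the $\rho$-distance from $f$ to $\Conv(\HH)$, and put
\[
c(f):=f(J^f_1o)+\sqrt{\eta(f)},\qquad S(f):=\{x\colon f(x)\le c(f)\}\in\Conv(\HH).
\]
Then $S(\iota_C)=C$, and $c$ is continuous by \eqref{eq:value}. Let $f_n\to f$. By the liminf inequality, weak limits of points of $S(f_{n_k})$ lie in $S(f)$. It remains to show $d(y,S(f_n))\to0$ for $y$ in a dense subset of $S(f)$.

If $\eta(f)>0$, the set $\{f<c(f)\}$ is nonempty, hence dense in $S(f)$ by convexity. Recovery sequences of its points eventually lie in $S(f_n)$.

If $f=\iota_C$, choose $C_n$ with $\rho(f_n,\iota_{C_n})\le2\eta(f_n)$. Comparing \eqref{eq:value} for $f_n$ and for $\iota_{C_n}$ gives $f_n(J^{f_n}_1x_l)=O(\eta(f_n))$ for each fixed $l$. Since $\eta(f_n)\to0$, we get $J^{f_n}_1x_l\in S(f_n)$ for large $n$. These points converge to the metric projection of $x_l$ onto $C$, and such projections are dense in $C$.
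\end{proof}

\section{Classification for Locally Compact Spaces}\label{sec:lc}

Put $\Gamma_*(\HH):=\{f\in\GG\colon f_1(o)=0\}$. The map $f\mapsto(f-f_1(o),f_1(o))$ is a homeomorphism of $\GG$ onto $\Gamma_*(\HH)\times\mR$. Thus $\Gamma_*(\HH)$ is an AR, and it is the space of convex functions modulo additive constants.

\begin{theorem}\label{thm:lc}
The space $\GG$ is locally compact if and only if $\HH$ is. In this case
\[
\Gamma_*(\HH)\cong\HH\times Q\qquad\text{and}\qquad\GG\cong\HH\times\mR\times Q.
\]
\end{theorem}
\begin{proof}
As $\HH$ is a retract of $\GG$, it is an AR, and it is locally compact if $\GG$ is. Assume now that $\HH$ is locally compact, and consider the continuous map
\[
\pi\colon\Gamma_*(\HH)\to\HH,\qquad\pi(f):=J^f_1o.
\]
Put $q:=-\frac12d(o,\cdot)^2$. The fiber $\pi^{-1}(x)$ consists of those $f\in\GG$ for which $f\ge q$ and $f(x)=q(x)$. It contains $e_x:=\iota_{\{x\}}+q(x)$, so $\pi$ is surjective.

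\textit{Step 1 ($\pi$ is proper).} Let $\pi(f_n)\to x$. A subsequence of $\{f_n\}_n$ $\Gamma$-converges to a convex lsc function $f$. We have $f\ge q$ and $f(x)\le\lim_n q(\pi(f_n))=q(x)$. Hence $f\in\pi^{-1}(x)$. Since weak and strong convergence agree, the subsequence converges in $\GG$. Thus preimages of compact sets are compact, and $\Gamma_*(\HH)$ is locally compact.

\textit{Step 2 (The fibers are contractible).} The map $(f,s)\mapsto f+s\,d(x,\cdot)^2$ sends $\pi^{-1}(x)\times[0,\infty)$ into $\pi^{-1}(x)$, and it is continuous by Lemma~\ref{lem:cont}\,iii). We claim that it extends continuously to $s=\infty$ with constant value $e_x$. Let $f_n\in\pi^{-1}(x)$, $s_n\to\infty$ and $g_n:=f_n+s_nd(x,\cdot)^2$. Then $g_n(x)=q(x)$ and $g_n\ge q+s_nd(x,\cdot)^2$. If $z_n\to z$, it follows that $\liminf_ng_n(z_n)\ge q(x)$ for $z=x$, and that $g_n(z_n)\to\infty$ for $z\ne x$. So $g_n\to e_x$.

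\textit{Step 3 (Conclusion).} Let $\alpha,\beta\colon I^n\to\Gamma_*(\HH)$ be continuous. Approximate them by Lemma~\ref{lem:dom}, using two different radii, and then apply the retraction $f\mapsto f-f_1(o)$. The retraction preserves domains, so the resulting maps have disjoint images. By (T1), $\Gamma_*(\HH)$ is a $Q$-manifold. Finally, $\pi\times\mathrm{id}_Q$ is a proper surjection between $Q$-manifolds and has contractible fibers. Hence (T2) gives $\Gamma_*(\HH)\cong\Gamma_*(\HH)\times Q\cong\HH\times Q$.
\end{proof}

For locally compact $\HH$, let $\partial\HH$ be the boundary at infinity with the cone topology \cite[Chapter II.8]{BH}. Let $\Sigma$ denote the suspension, with $\Sigma\emptyset=\mathbb S^0$. The passage from $\HH\times Q$ to the shape of $\partial\HH$ in the next proof is a standard argument; see \cite{Gui}.

\begin{corollary}[Complete invariant]\label{cor:shape}
Let $\HH$ and $\HH'$ be locally compact Hadamard spaces with more than one point.
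\begin{enumerate}
\item[i)] $\GG\cong\Gamma_0(\HH')$ if and only if $\Sigma\partial\HH$ and $\Sigma\partial\HH'$ have the same shape.
\item[ii)] $\Gamma_*(\HH)\cong\Gamma_*(\HH')$ if and only if $\partial\HH$ and $\partial\HH'$ have the same shape.
\end{enumerate}
\end{corollary}
\begin{proof}
For a locally compact Hadamard space $X$, the compactification $X\cup\partial X$ is an AR in which $\partial X$ is a Z-set; see \cite{Gui} and \cite[Section 7]{GS}. By (T2), $X\times Q$ is the complement in $(X\cup\partial X)\times Q\cong Q$ of the Z-set $\partial X\times Q$, which has the shape of $\partial X$. By (T3), the shape of $\partial X$ is thus a complete invariant of $X\times Q$. Apply this to $X=\HH$ and to $X=\HH\times\mR$, whose boundary is $\Sigma\partial\HH$.
\end{proof}

\begin{remark}\rm
a) Every compact $\HH$ gives $\GG\cong\mR\times Q$. Every $n$-dimensional Hadamard manifold gives $\mR^{n+1}\times Q$, and these spaces are distinct for distinct $n$.

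b) Let $\HH$ be a locally compact $\mR$-tree with $\partial\HH\ne\emptyset$. Then $\partial\HH$ embeds in $\mR$ as a nowhere dense compact set. So $\Sigma\partial\HH$ is a plane continuum with $m$ complementary components if $\HH$ has $m<\infty$ ends, and with countably infinitely many otherwise. This number classifies plane continua up to shape \cite{Bor}. Hence all locally compact $\mR$-trees with infinitely many ends have homeomorphic spaces $\GG$. In contrast, $\Gamma_*(\HH)$ determines the space of ends up to homeomorphism, because totally disconnected compacta of the same shape are homeomorphic.

c) There are continuum many types. Indeed, a solenoid $S\subset\mathbb S^3$ is the boundary at infinity of its closed convex hull in hyperbolic $4$-space. The \v Cech cohomology groups $\check H^2(\Sigma S)$ are shape invariants, and they realize continuum many nonisomorphic subgroups of $\mathbb Q$.
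\end{remark}

\section{Spaces which are not Locally Compact}

We first give a sufficient condition for $\GG\cong\ell_2$. It asks that the Mosco compactness of convex sets fail arbitrarily far out in $\HH$.

\begin{theorem}\label{thm:l2}
Suppose that there are sets $K_1\subset K_2\subset\cdots$ in $\Conv(\HH)$ such that $d(\cdot,K_j)\to0$ uniformly on bounded sets and none of the families $\{C\in\Conv(\HH)\colon K_j\subset C\subset K_{j+1}\}$ is compact. Then $\GG\cong\ell_2$.
\end{theorem}
\begin{proof}
These families are closed in $\Conv(\HH)$. So for each $j$ there is a sequence $\{C^j_n\}_n$ with $K_j\subset C^j_n\subset K_{j+1}$ which has no convergent subsequence. After discarding some indices $j$ and renumbering, we may assume that $d(\cdot,K_j)\le1/j$ on $B_j(o)$. We verify (T4).

\textit{Step 1 (Perturbations).} For $j\ge1$ and $t\in(j,j+1]$ put
\[
s(t):=\frac{j+1-t}{t-j},\qquad h_{n,t}:=\iota_{C_n^{j+1}}+s(t)\,d(\cdot,C^j_n)^2,\qquad\Phi_n(f,t):=f_{1/t}+h_{n,t}.
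\]
Then $0\le h_{n,t}\le\iota_{K_j}$. As $t\downarrow j$ we have $h_{n,t}\to\iota_{C^j_n}$. Indeed, the liminf inequality follows from Lemma~\ref{lem:cont}\,ii) applied to $\iota_{C_n^j}$, and constant sequences are recovery sequences. By Lemma~\ref{lem:cont}\,iii), it follows that $\Phi_n$ is continuous on $\GG\times(1,\infty)$.

Consider the continuous function $N(f):=|f_1(o)|+d(o,J^f_1o)$. We claim that, for each $M$,
\begin{equation}\label{eq:unif}
\sup\bigl\{\rho_e(\Phi_n(f,t),f)\colon n\ge1,\ N(f)\le M\bigr\}\to0\qquad\text{as }t\to\infty.
\end{equation}
Fix $x\in\HH$ and $\mu\in(0,1]$, and let $N(f)\le M$. Put $y:=J^f_\mu x$ and $a:=d(x,y)$. By \eqref{eq:a}, $a\le2d(o,x)+M$. If $t\in(j,j+1]$ and $j\ge3d(o,x)+M$, there is $y'\in K_j$ with $d(y,y')\le1/j$. Testing the envelope of $g:=\Phi_n(f,t)$ with $y'$ gives
\[
g_\mu(x)\le f(y)+\frac t{2j^2}+\frac{(a+1/j)^2}{2\mu}=f_\mu(x)+\frac t{2j^2}+\frac{2aj+1}{2\mu j^2}.
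\]
On the other hand, $g_\mu(x)\ge f_{\mu+1/t}(x)\ge f_\mu(x)-a^2/(2\mu^2t)$ by \eqref{eq:lipl}. This proves \eqref{eq:unif}. Hence there is a continuous function $T\colon[1,\infty)\to[2,\infty)$ such that $\rho_e(\Phi_n(f,t),f)<1/M$ whenever $N(f)\le M$ and $t\ge T(M)$.

\textit{Step 2 (Local finiteness).} Let $\mathcal U$ be an open cover of $\GG$. After refining it, we may assume that $N$ varies by at most $1$ on each member. The function
\[
\varepsilon(f):=\tfrac12\sup_{U\in\mathcal U}\min\bigl\{1,\dist_{\rho_e}(f,\GG\setminus U)\bigr\}
\]
is positive and $\frac12$-Lipschitz for $\rho_e$. If $\rho_e(f,g)<2\varepsilon(f)$, then $f$ and $g$ lie in a common member of $\mathcal U$. Put
\[
\tau(f):=T\bigl(N(f)+1/\varepsilon(f)\bigr),\qquad\Psi_n(f):=\Phi_n(f,\tau(f)).
\]
Each $\Psi_n$ is continuous, and $\rho_e(\Psi_n(f),f)<\varepsilon(f)$. We claim that there is no convergent sequence of the form $g_k=\Psi_{n_k}(f_k)$ with $n_1<n_2<\cdots$.

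Suppose that $g_k\to g$. Since $N(f_k)\le N(g_k)+1$ and $\varepsilon(f_k)\ge\frac23\varepsilon(g_k)$, both $N(f_k)$ and $t_k:=\tau(f_k)$ are bounded. By Lemma~\ref{lem:est}, the functions $f_{k,1/t_k}$ are uniformly bounded on bounded sets. Pass to a subsequence for which all $t_k$ lie in one interval $(j,j+1]$ and $s(t_k)\to s\in[0,\infty]$. Put $D_k:=C^{j+1}_{n_k}$ if $s<\infty$, and $D_k:=C^j_{n_k}$ if $s=\infty$. In both cases the following holds for every bounded sequence $\{y_k\}_k$, and likewise along subsequences.
\begin{enumerate}
\item[(a)] If $y_k\in D_k$ for all $k$, then $g_k(y_k)$ is bounded above.
\item[(b)] If $g_k(y_k)$ is bounded above, then $d(y_k,D_k)\to0$.
\end{enumerate}
For (a) with $s<\infty$ we used $d(\cdot,C^j_n)\le d(\cdot,K_j)$. By (a), weak limits of points of $D_k$ lie in $\dom g$. By (b), applied to recovery sequences, $d(y,D_k)\to0$ for all $y\in\dom g$. Hence $D_k\to\overline{\dom g}$, contrary to the choice of the sets $C^j_n$.

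\textit{Step 3 (Disjointness).} Let $\alpha_n\colon I^n\to\GG$ be continuous. By Lemma~\ref{lem:dom} there are radii $R_1<R_2<\dots<R_\infty$ and continuous maps $\beta_n$ whose values have domain $B_{R_n}(o)$ and which satisfy
\[
\rho(\beta_n,\Psi_n\circ\alpha_n)<\min\bigl\{1/n,\ \min_{I^n}\varepsilon\circ\alpha_n\bigr\}.
\]
Then $\beta_n$ is $\mathcal U$-close to $\alpha_n$. The compact sets $\beta_n(I^n)$ are pairwise disjoint, and by Step~2 they form a locally finite family. So the family is discrete. Theorems \ref{thm:BMS} and \ref{thm:AR} and (T4) complete the proof.
\end{proof}

\begin{remark}\label{rem:balls}\rm
A sequence $\{C_n\}_n\subset\Conv(\HH)$ has no convergent subsequence if
\begin{equation}\label{eq:witness}
\text{there are }z_n\in C_n\text{ with }z_n\weakto z\text{ and }\inf_nd(z,C_n)>0.
\end{equation}
Indeed, any limit set would contain $z$. Property \eqref{eq:witness} persists if we intersect all $C_n$ with a ball containing the points $z_n$. Consequently, Theorem~\ref{thm:l2} applies, with suitable balls as $K_j$, whenever for every $R$ there are sets $C_n\supset B_R(o)$ satisfying \eqref{eq:witness}.
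\end{remark}

\begin{corollary}\label{cor:examples}
We have $\GG\cong\ell_2$ in each of the following cases.
\begin{enumerate}
\item[i)] $\HH$ is not locally compact and is a product of two Hadamard spaces with more than one point.
\item[ii)] $\HH$ is a Hadamard manifold modeled on $\ell_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
i) Let $\HH=X\times Y$, where $X$ is not locally compact. There is a sequence $a_n\weakto a$ in $X$ with $\inf_nd(a,a_n)>0$. Put $c:=\sup_nd(a,a_n)$. Fix $b\in Y$ and numbers $0<r_1<r_2<\cdots$ tending to $\sup_{v\in Y}d(b,v)$. Put $K_j:=B_{j+c}(a)\times B_{r_j}(b)$. Then $d(\cdot,K_j)\to0$ uniformly on bounded sets. For fixed $j$, let $\varepsilon:=(r_{j+1}-r_j)/(j+2c)$ and
\[
C_n:=\bigl\{(u,v)\in K_{j+1}\colon\varepsilon d(u,a_n)+d(v,b)\le r_{j+1}\bigr\}\supset K_j.
\]
Choose $v$ with $d(v,b)=r_{j+1}$. Then $(a_n,v)\in C_n$ and $(a_n,v)\weakto(a,v)$. The function defining $C_n$ is $(1+\varepsilon)$-Lipschitz, and at $(a,v)$ it exceeds $r_{j+1}$ by $\varepsilon d(a,a_n)$. So \eqref{eq:witness} holds.

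ii) We use that the exponential maps are diffeomorphisms which do not decrease distances, and that $d^2$ is smooth \cite[Chapters IX and XI]{Lang}. Given $R$, choose $z$ with $d(o,z)=R+3$. By Taylor's formula there are $L>0$ and $\delta\in(0,1]$ such that
\[
d(y,\exp_zv)^2\le d(y,z)^2-2\langle\log_zy,v\rangle+L\|v\|^2\qquad\text{for }y\in B_\delta(o),\ \|v\|\le\delta.
\]
Let $\{e_n\}_n\subset T_z\HH$ be orthonormal and orthogonal to $\log_zo$. Choose $t>0$ so small that all points $y_n:=\exp_z(\log_zo+te_n)$ lie in $B_\delta(o)$. Put $s:=\min\{\delta,t/L\}$ and $z_n:=\exp_z(se_n)$. For every $w\in\HH$,
\[
d(w,z_n)^2\ge\|\log_zw-se_n\|^2\to d(w,z)^2+s^2,
\]
while $d(z,z_n)=s$. Thus $z_n\weakto z$. Let $C_n$ be the ball with center $y_n$ and radius $d(y_n,z_n)\ge R+1$. It contains $B_R(o)$ and $z_n$. Since $d(y_n,z_n)^2\le d(y_n,z)^2-st$, we get $d(z,C_n)\ge st/(2R+8)$. Now apply Remark~\ref{rem:balls}.
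\end{proof}

Case i) includes the spaces $L^2([0,1],X)$ of maps into a separable Hadamard space $X$ with more than one point. Together with Theorem~\ref{thm:lc}, it determines $\GG$ for every nontrivial product.

We turn to the obstruction. Call a point $p\in\HH$ \emph{additive} if
\[
d(p,z_n)-d(z,z_n)\to d(p,z)\qquad\text{whenever }z_n\weakto z.
\]
This imitates the behavior of weak$^*$ convergent sequences in $\ell_1$. In a locally compact space all points are additive.

\begin{lemma}\label{lem:obstr}
If $\GG\cong\ell_2$ and $p$ is additive, then $\HH\setminus\{p\}$ is contractible.
\end{lemma}
\begin{proof}
\textit{Step 1.} We show that $z_n\weakto z$ implies $w_n\to z$ for suitable $w_n\in[p,z_n]$. We may assume $a:=d(p,z)>0$. Put $b_n:=d(z,z_n)$, and let $w_n$ divide $[p,z_n]$ in the ratio $a:b_n$. The CAT(0) inequality and additivity give
\[
d(z,w_n)^2\le ab_n\Bigl(1-\frac{d(p,z_n)^2}{(a+b_n)^2}\Bigr)\to0.
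\]

\textit{Step 2.} Let $\mathcal M\subset\GG$ be the set of functions which attain their minimum at $p$. We show that $\{f\in\mathcal M\colon|f(p)|\le c\}$ is compact for every $c$. Given a sequence in this set, pass to a subsequence such that $f_n(p)\to\alpha$ and $f_n$ $\Gamma$-converges to some $f$. Then $f\ge\alpha$ and $f(p)\le\alpha$, so $f$ belongs to the set. Let $z_n\weakto z$ and take $w_n$ from Step~1. Since $p$ minimizes the convex function $f_n$, we have $f_n(w_n)\le f_n(z_n)$. Therefore $f(z)\le\liminf_nf_n(w_n)\le\liminf_nf_n(z_n)$, and $f_n\to f$ in $\GG$.

\textit{Step 3.} By Step~2 and (T5), $\GG\setminus\mathcal M$ is contractible. The map $f\mapsto J^f_1p$ sends this space into $\HH\setminus\{p\}$, and $x\mapsto\iota_{\{x\}}$ is a continuous right inverse. So $\HH\setminus\{p\}$ is contractible as well.
\end{proof}

We call $\HH$ \emph{finite-dimensional} if its compact subsets have bounded covering dimension, and \emph{geodesically complete} if every nontrivial segment extends to a line. The isometry group is \emph{cobounded} if the translates of some ball cover $\HH$.

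\begin{theorem}\label{thm:iff}
\begin{enumerate}
\item[i)] If $\HH$ is finite-dimensional and all its points are additive, then $\GG\not\cong\ell_2$.
\item[ii)] If $\HH$ is geodesically complete, has a cobounded isometry group and contains a point which is not additive, then $\GG\cong\ell_2$.
\end{enumerate}
In particular, if $\HH$ is finite-dimensional and geodesically complete with a cobounded isometry group, then $\GG\cong\ell_2$ if and only if some point is not additive.
\end{theorem}
\begin{proof}
i) By B.~Kleiner \cite[Theorem A]{Kle}, there is a point $p$ whose space of directions has nontrivial reduced homology. By L.~Kramer \cite[Theorem 3.5]{Kra}, this space is homotopy equivalent to $\HH\setminus\{p\}$. Apply Lemma~\ref{lem:obstr}.

ii) There are a point $p$, a sequence $z_n\weakto z$ and $\delta>0$ such that
\begin{equation}\label{eq:gap}
d(p,z_n)\le d(p,z)+d(z,z_n)-2\delta\qquad\text{for all }n.
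\end{equation}
Necessarily $p\ne z$. Let $q$ be any point on an extension of $[z,p]$ beyond $p$. Then \eqref{eq:gap} holds with $q$ in place of $p$. Every $w\in[q,z_n]$ satisfies $d(q,z)+d(z,z_n)\le d(q,z_n)+2d(z,w)$, and so $d(z,[q,z_n])\ge\delta$. Put $r:=\sup_nd(z,z_n)>0$, $\varepsilon:=\delta/(2r)$ and
\[
C_n:=\bigl\{y\colon d(y,[q,z_n])+\varepsilon d(y,q)\le\varepsilon d(q,z_n)\bigr\}.
\]
This closed convex set contains $z_n$. The function on the left is $(1+\varepsilon)$-Lipschitz, and at $z$ it exceeds the right-hand side by at least $\delta-\varepsilon r=\delta/2$. So \eqref{eq:witness} holds. Moreover, every $C_n$ contains the ball with center $q$ and radius $\varepsilon(d(q,z)-r)/(1+\varepsilon)$. Since $\varepsilon$ and $r$ do not depend on $q$, this radius can be made arbitrarily large. By coboundedness, an isometry moves $q$ to within a fixed distance of $o$. Remark~\ref{rem:balls} applies to the images of the sets $C_n$.
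\end{proof}

\begin{corollary}[Trees and buildings]
If $\HH$ is an $\mR$-tree, then $\GG\not\cong\ell_2$. If $\HH$ is the Bruhat--Tits building of $\mathrm{SL}_m(\mathbb Q(\!(t)\!))$, $m\ge2$, then $\GG\cong\ell_2$ if and only if $m\ge3$.
\end{corollary}
\begin{proof}
In an $\mR$-tree, let $z_n\weakto z$, and let $w_n$ be the median of $p,z,z_n$. If $d(z,w_n)\ge\delta>0$ along a subsequence, then the point of $[z,p]$ at distance $\delta$ from $z$ is closer than $z$, by $\delta$, to all terms of this subsequence. This contradicts weak convergence. Hence $d(p,z)+d(z,z_n)-d(p,z_n)=2d(z,w_n)\to0$, and Theorem~\ref{thm:iff}\,i) applies. This also covers $m=2$.

For $m\ge3$, the building is a countable, geodesically complete Euclidean complex with a cobounded isometry group. Choose distinct interior points $p,z$ of a face of codimension one. This face lies in infinitely many chambers. For a small $s>0$, let $z_n$ be the point of the $n$th chamber at distance $s$ from $z$ in the perpendicular direction. The open balls of radius $s$ about the points $z_n$ are pairwise disjoint, so $z_n\weakto z$. Since $d(p,z_n)=(d(p,z)^2+s^2)^{1/2}<d(p,z)+s$, the point $p$ is not additive. Apply Theorem~\ref{thm:iff}\,ii).
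\end{proof}

\begin{remark}\rm
Coboundedness cannot be omitted from Theorem~\ref{thm:iff}\,ii). Glue countably many Euclidean planes along their closed unit discs. The resulting Hadamard space $\HH$ is two-dimensional and geodesically complete. A bounded sequence without convergent subsequences has a subsequence whose terms lie in distinct planes and whose coordinates converge to some $v$ with $|v|>1$. The weak limit of this subsequence is $v/|v|$. It follows that the center of the disc is additive, while the other points of the disc are not. The complement of the center retracts onto a circle, so $\GG\not\cong\ell_2$ by Lemma~\ref{lem:obstr}.
\end{remark}

\end{document}
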